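# THE REVERSIBILITY BARRIER IN JEPA WORLD MODELS: EXACT GAUSSIAN COUNTERFEITS FROM ONE SLOW FACTOR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Joint-Embedding Predictive Architecture (JEPA) can lower its loss by replacing fast factors with nonlinear functions of a slow one. PairSIGReg was designed to prevent this by making consecutive representations jointly Gaussian, but its guarantee assumes reversible dynamics and an encoder that loses no information. We determine what the constraint achieves without these assumptions. If the transition matrix is symmetric and positive semidefinite, Gaussian increments already force a measurable encoder to be linear, up to independent noise. Our main result is that this condition is sharp. Take any sufficiently large linear Gaussian environment that violates it, however slightly, and add per-frame noise and one sufficiently slow factor. Then a single encoder turns consecutive frames into a pair with ***exactly*** the law of $d$ independent Gaussian factors, each as slow as we prescribe. This ***counterfeit world*** passes every Gaussianity test on pairs and predicts better than the true factors. Near-optimal encoders therefore have almost no linear readout of the environment. With separate context and target encoders, counterfeits exist in reversible worlds too. In particular, local processing of one Gaussian pair can raise every output canonical correlation after the first while keeping the pair exactly Gaussian. At full width, a log-determinant loss restores recovery.

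## 1 INTRODUCTION

A JEPA encodes consecutive observations as $Y,Y'$ and predicts one from the other. A regularizer prevents collapse, and in doing so it decides which features may compete with the true factors. Whitening admits the square of a slow factor. SIGReg (Balestriero & LeCun, 2025) makes $Y$ Gaussian, but still admits measure-preserving deformations toward that square. Anonymous (2026) therefore introduced PairSIGReg, which makes $(Y,Y')$ jointly Gaussian. They proved that, with a diagonal predictor, it recovers Gaussian factors for every set of distinct timescales.

That theorem compares only encoders from which the state can be reconstructed. Yet the failure to be prevented is an encoder that gives up a fast factor in order to represent a slow one twice. The theorem also assumes reversible dynamics, which excludes even a damped oscillator, and its authors name non-reversible dynamics as a next step. So the basic question remains: *if consecutive representations look exactly like a Gaussian world, are they a linear view of the real one?*

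The answer depends on the transition matrix. When it is symmetric and positive semidefinite, the answer is yes, with no assumption on the encoder or its width. Otherwise it can be no. Consider

$$A=\operatorname{diag}(\rho_0,\;B,\;0), \tag{1}$$

which describes a slow factor, an environment with transition matrix $B$, and a coordinate of per-frame noise. Suppose that $B$ is not symmetric positive semidefinite and has enough positively autocorrelated directions. For every $r\in(0,1)$, once $\rho_0$ is close enough to one, we construct an encoder with

$$\begin{pmatrix}Y\\Y'\end{pmatrix}\sim\mathcal N\!\left(0,\begin{pmatrix}I_d&rI_d\\rI_d&I_d\end{pmatrix}\right)\qquad\text{exactly.} \tag{2}$$

For example, let the environment have sixteen factors of correlation $1/2$, and rotate two of them by an arbitrarily small angle at each step. A sufficiently slow seventeenth factor can then be presented as two independent Gaussian factors of correlation $0.99$. At angle zero this is impossible, however slow that factor is.

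Exactness is the difficulty. An approximate counterfeit is easy to build from the digits of the slow factor, but a regularizer can detect and penalize its error. An exact counterfeit costs nothing under any test of pair Gaussianity, at any weight.

Our contributions are:

- We construct exact counterfeits (Theorem 2) and prove that positive reversible worlds have none (Theorem 1). This gives an if-and-only-if criterion on the environment (Corollary 1).
- We show that one sufficiently correlated Gaussian coordinate, helped by $2d+3$ arbitrarily weak ones, exactly simulates any nondegenerate Gaussian pair of dimension $d$ without communication. Fewer than $d$ coordinates never suffice (Theorem 3).
- We show that a standard likelihood loss is immune to counterfeits at full width (Proposition 3).

## 2 RELATED WORK

**Identifiability of JEPA world models.** Klindt et al. (2026) prove that SIGReg recovers Gaussian factors with a common timescale up to rotation, and Zhang et al. (2026) treat controlled worlds. Xu (2026) gives counterexamples for Gaussian regularization of the marginal law. The closest result is Theorem 2 of Anonymous (2026), which assumes reversibility, matched width and information preservation. Identifiability theorems for nonlinear ICA with Gaussian process sources likewise compare injective mixings (Hälvä et al., 2024). We allow all measurable encoders, and our counterexamples satisfy the full two-frame constraint.

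**Non-interactive simulation.** Two parties who each process one half of a random pair cannot raise its maximal correlation (Witsenhausen, 1975), nor any singular value of its conditional expectation operator (Kang & Ulukus, 2011). Most work on this problem allows many copies of the source and a vanishing error (Kamath & Anantharam, 2016; Ghazi et al., 2016; Heilman & Tarter, 2022; Wang, 2026). Gaussian pairs can be generated exactly from *perfectly* shared randomness (Li & El Gamal, 2017; Yu, 2026). Here there is one copy, no shared randomness and no error. We know of no earlier exact conversion between Gaussian pairs that goes beyond linear maps and added noise. For quantum states, Shchukin & van Loock (2026) prove an obstruction that likewise concerns exact Gaussian outputs only.

**Borrowed tools.** Theorem 1 uses the common variable of Wyner (1975). It also uses the observation that Hardy's uncertainty principle makes the Gaussian extremal among positive, positive definite functions (Jaming et al., 2009). The norm in our correction step is a weighted form of that of Sjöstrand (1994). Proposition 3 is the Gaussian lower bound on mutual information (see Painsky & Tishby, 2018) with its equality case. It is close in spirit to the likelihood analysis of Mikulasch & Zenke (2026).

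## 3 PRELIMINARIES

**Dynamics.** For a real $n\times n$ matrix $A$ with operator norm $\|A\|<1$, let

$$Z\sim\mathcal N(0,I_n),\qquad Z'=AZ+(I-AA^\top)^{1/2}N. \tag{3}$$

Throughout, $N,N'$ denote fresh standard Gaussian vectors. The world is reversible iff $A$ is symmetric. We call it *positive reversible* if also $A\succeq0$. Anonymous (2026) study diagonal $A$ with positive entries.

The transition operator is $(T\phi)(z)=\mathbb E[\phi(Z')\mid Z=z]$. By Mehler's formula its singular values are the products $\prod_i\sigma_i^{k_i}$, $k\in\mathbb N_0^n$, where the $\sigma_i$ are the singular values of $A$ (Janson, 1997). The $\sigma_i$ are the *canonical correlations* of $(Z,Z')$.

**Encoders and losses.** Observations are injective functions of the state, so an encoder of width $d$ is a Borel map $h:\mathbb R^n\to\mathbb R^d$. Put $Y=h(Z)$, $Y'=h(Z')$ and $K=\mathbb E[YY'^\top]$. The zero set of PairSIGReg is

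$$\mathcal H_{\rm pair}=\{h:\ Y\sim\mathcal N(0,I_d),\ (Y,Y')\text{ jointly Gaussian}\}.$$

On this set, the best dense and diagonal linear predictors have squared errors

$$L_{\rm dense}=d-\|K\|_F^2\ \le\ L_{\rm AP}=d-\textstyle\sum_jK_{jj}^2 .$$

The linear readout of a factor is $R^2(Z_i\mid Y)=\sum_j\mathbb E[Z_iY_j]^2$.

**Pairs and kernels.** A *pair* $(X,X')$ has equal marginals. A *$\kappa$-pair* is a jointly Gaussian pair with standard marginals and cross-covariance $\kappa I$. In dimension $d$ its density is denoted $M_\kappa$. We write $\varphi_s$ for the density of $\mathcal N(0,s^2I)$ in any dimension.

*Applying a kernel* to a pair means running the same Markov kernel on both members, with independent randomness. In the world (1), the last coordinate supplies this randomness, so every kernel on the other coordinates is realized by a deterministic encoder. Correlations can always be lowered: the kernel $x\mapsto\lambda x+\sqrt{1-\lambda^2}N$ turns a $\kappa$-pair into a $\lambda^2\kappa$-pair.

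## 4 WHAT JOINT GAUSSIANITY CERTIFIES

Table 1: **Jointly Gaussian representations.** Counterfeits require one sufficiently slow factor and enough other factors.

| Encoders | Dynamics | Conclusion |
|---|---|---|
| shared | positive reversible | linear up to noise (Theorem 1) |
| shared | not positive reversible | exact counterfeits (Theorem 2) |
| separate | arbitrary | exact counterfeits (Theorem 3) |

### 4.1 POSITIVE REVERSIBLE WORLDS ARE RIGID

**Theorem 1** (Rigidity). *Let $A$ be symmetric positive semidefinite, and let $\Pi$ be the orthogonal projection onto its range. If $h(Z')-h(Z)$ is Gaussian, then*

$$h(Z)=C\,\Pi Z+\xi$$

*for a matrix $C$ and a Gaussian vector $\xi$ independent of $\Pi Z$. If $A$ is invertible, $\xi$ is constant.*

*In particular, let $A=\operatorname{diag}(\rho_1,\dots,\rho_n)$ with $\rho_1>\dots>\rho_d>\rho_{d+1}\ge\dots\ge\rho_{n+1}:=0$. Then the minimizers of $L_{\rm AP}$ over $\mathcal H_{\rm pair}$ at width $d$ are exactly the signed permutations of $(z_1,\dots,z_d)$.*

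In these worlds, information preservation and matched width are therefore unnecessary. The proof uses that $Z$ and $Z'$ are conditionally independent and identically distributed given a third variable. Among the worlds (3), only the positive reversible ones have this property.

### 4.2 EXACT COUNTERFEITS

Call a square matrix $B$ a *$d$-environment* if $\|B\|<1$ and $B+B^\top$ has at least $6d+4$ positive eigenvalues, counted with multiplicity. These eigenvalues may be arbit…rarily small.

**Theorem 2** (Counterfeit worlds). *Let $r\in(0,1)$, and let $B$ be a $d$-environment that is not symmetric positive semidefinite. There is $\bar\rho<1$ such that, for every $\rho_0\in[\bar\rho,1)$, the world (1) has a Borel encoder $h$ for which $(h(Z),h(Z'))$ is exactly an $r$-pair in $\mathbb R^d$.*

By lowering correlations coordinate by coordinate, the counterfeit can be given any distinct timescales below $r$. Its two-frame law is then that of a perfectly disentangled world.

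**Corollary 1** (The reversibility barrier). *Let $d\ge2$, let $B$ be a $d$-environment, and let $L$ be either loss. Write $L^*(\rho_0)$ for its infimum over $\mathcal H_{\rm pair}$ at width $d$ in the world (1), and $Z_0$ for the slow factor.*

*(a) If $B$ is symmetric positive semidefinite, then for every $\rho_0\in(0,1)$ a linear encoder is optimal, and $L^*(\rho_0)\ge(d-1)(1-\|B\|^2)$.*

*(b) Otherwise $L^*(\rho_0)\to0$ as $\rho_0\to1$.*

*Every $h\in\mathcal H_{\rm pair}$ satisfies*

$$\sum_{i\ne0}R^2(Z_i\mid Y)\ \le\ \mathbb E\big|Y-\mathbb E[Y\mid Z_0]\big|^2\ \le\ \frac{L(h)}{1-\|B\|^2}. \tag{4}$$

*Hence in case (b), along encoders whose excess loss tends to zero, the total linear readout of the environment tends to zero.*

The failure also occurs at matched width. Padding a counterfeit with noise to width $n$ gives loss $n-dr^2$, whereas every orthogonal map has loss at least $n-\|A\|_F^2$. So if $\|B\|_F^2<d-1$ and $\rho_0$ is large enough, no linear encoder is optimal.

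### 4.3 HOW A COUNTERFEIT IS BUILT

The construction has two stages. The first needs no failure of reversibility.

**Proposition 1** (Uniform approximation). *Let $d\ge1$, $\rho,\kappa\in(0,1)$ and $\varepsilon>0$. There are $\rho_0<1$ and a kernel with the following property. Applied to a scalar $\rho_0$-pair $(S,S')$ together with an independent $\rho$-pair $(F,F')$ in $\mathbb R^d$, it yields a pair in $\mathbb R^d$ with density $M_\kappa(1+E_0)$, where $E_0$ is symmetric and $\|E_0\|_\infty\le\varepsilon$.*

The error is relative and uniform over all of $\mathbb R^{2d}$. This is essential, since a later correction must keep probabilities nonnegative in the far tails. One slow coordinate cannot resolve a $d$-dimensional tail. It can, however, name a cell whose diameter is a small fixed fraction of its distance from the origin. The weak factors $F$ then fill in the cell.

**Proposition 2** (Exact correction). *Let $0<r<\kappa<1$. Let $(G,G')$ be a $\rho$-pair in $\mathbb R^d$ with $\rho\in(0,1)$, and let $(O,O')$ be a pair with*

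$$\mathbb E[e_-(O)\,e_-(O')]<0\quad\text{for some bounded real function }e_-. \tag{5}$$

*There is $\varepsilon>0$ with the following property. Suppose $(X,X')$ has density $M_\kappa(1+E_0)$, with $E_0$ symmetric and $\|E_0\|_\infty\le\varepsilon$, and that the three pairs are independent. Then some kernel, applied to $(X,G,O)$ and $(X',G',O')$, yields exactly an $r$-pair in $\mathbb R^d$.*

Orthogonal functions of $G$ let an encoder add terms of the form $u\otimes u$ to the law of its output pair. Condition (5) lets it subtract them as well. This makes exactness a linear equation, which we solve by iteration. The sign in (5) is the only use of the hypothesis that $B$ is not symmetric positive semidefinite.

### 4.4 SEPARATE ENCODERS

With two encoders, one of them can produce (5) by flipping a sign.

**Theorem 3** (Exact simulation of Gaussian pairs). *Fix $r_1,\dots,r_d\in(0,1)$ and $\rho_1,\dots,\rho_{n-1}\in(0,1)$. Let $(Z,Z')$ be a Gaussian pair in $\mathbb R^n$ with canonical correlations $\rho_0,\rho_1,\dots,\rho_{n-1}$.*

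*(a) If $n\ge2d+4$, then for every $\rho_0<1$ close enough to one there are Borel maps $f,g:\mathbb R^n\to\mathbb R^d$ such that $(f(Z),g(Z'))$ is exactly Gaussian, with canonical correlations $r_1,\dots,r_d$.*

*(b) If $n<d$, no such maps exist for any $\rho_0<1$.*

Linear maps and added noise cannot raise any of the ordered canonical correlations. By (a), under general maps with Gaussian outputs this remains true only of the largest. By (b), the weak coordinates cannot be dispensed with, even when they carry almost no information.

### 4.5 A LOSS THAT COUNTERFEITS CANNOT BEAT

Squared error rewards a factor by at most one, however slow it is, so splitting a slow factor pays. The log-determinant of the residual covariance, $L_{\log}=\log\det(I-K^\top K)$, removes this incentive.

**Proposition 3** (Recovery at full width). *In any world (3), let $Y=f(Z)$ and $Y'=g(Z')$ each be standard Gaussian. Then $L_{\log}\ge\log\det(I-AA^\top)$, with equality for $f=g=\mathrm{id}$. Equality implies that $AZ$ is a linear function of $Y$. If $A$ is invertible and $d=n$, every minimizing $f$ is therefore orthogonal.*

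## 5 CONCLUSION

Joint Gaussianity forces linearity when one encoder views a positive reversible world. Dropping either condition admits exact counterfeits, and the squared prediction loss prefers them to the true factors. A guarantee for all spectra must then rest on a different loss, a restricted encoder, or more than two frames.

Our results concern population objectives. The threshold $\bar\rho$ is not explicit and may be extremely close to one. The counterfeits are highly oscillatory, and we do not claim that gradient training finds them. We leave open the smallest dimension in Theorem 3, which lies between $d$ and $2d+4$, and whether Gaussianity of longer windows restores rigidity.

## A THEORETICAL RESULTS AND PROOFS

Auxiliary symbols are local to each subsection.

### A.1 RIGIDITY (THEOREM 1)

We use two classical theorems.

- (Hardy, 1933) If $|f(x)|\le Ce^{-x^2/4\sigma^2}$ and $|\int e^{itx}f(x)\,dx|\le Ce^{-\sigma^2t^2}$, then $f$ is a multiple of $e^{-x^2/4\sigma^2}$.
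- (Cramér, 1936) Independent summands of a Gaussian variable are Gaussian.

First let $h$ be scalar. Write $Z=A^{1/2}W+(I-A)^{1/2}N$ and $Z'=A^{1/2}W+(I-A)^{1/2}N'$ with $W$ standard Gaussian. Given $W=w$, the outputs are independent with a common law $P_w$, which is continuous in $w$ in total variation. By symmetry, $Y-Y'\sim\mathcal N(0,2\sigma^2)$ for some $\sigma\ge0$.

*The laws $P_w$ are Gaussian.* For a Borel set $U$, restrict the law of $Y-Y'$ to the event $\{W\in U\}$. This measure is dominated by $\mathcal N(0,2\sigma^2)$. Its Fourier transform is $\mathbb E[|\hat P_W(t)|^2;\,W\in U]$, which lies in $[0,e^{-\sigma^2t^2}]$. By Hardy's theorem, the measure is a multiple of $\mathcal N(0,2\sigma^2)$; for $\sigma=0$ this is trivial. Thus $Y-Y'$ is independent of $W$. Cramér's theorem and continuity give $P_w=\mathcal N(m(w),\sigma^2)$ for all $w$, with $m$ continuous.

*The mean $m$ is affine.* The functions $\phi_\pm(w)=\mathbb E[e^{\pm iY}\mid W=w]$ are Gaussian averages of bounded functions. They therefore extend to entire functions with $|\phi_\pm(w+iv)|\le e^{C|v|^2}$. Their product equals $e^{-\sigma^2}$ on $\mathbb R^n$, hence everywhere. So $\phi_+$ has no zeros, and the growth bound makes its logarithm a polynomial of degree at most two.

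On $\mathbb R^n$ we have $\phi_+=e^{im-\sigma^2/2}$, so $m$ is a real polynomial of degree at most two. The growth bound now reads $-v\cdot\nabla m(w)\le C|v|^2+\sigma^2/2$ for all $v,w$. Hence $\nabla m$ is constant. Since $m$ depends on $w$ only through $A^{1/2}w$, we may write $m(w)=c\cdot A^{1/2}w+b$ with $c=\Pi c$.

*Deconvolution.* The bounded functions of $\Pi Z$ given by

$$\mathbb E[e^{itY}\mid\Pi Z]\qquad\text{and}\qquad \exp\!\big(it(c\cdot Z+b)-\tfrac12t^2(\sigma^2-c^\top(I-A)c)\big)$$

have the same conditional expectation given $W$. Gaussian convolution on the range of $A$ is injective on bounded functions, so they agree. Therefore $Y-c\cdot Z$ is Gaussian and independent of $\Pi Z$.

For vector $h$, apply this to every $v\cdot h$. Then $\mathbb E[Y\mid\Pi Z]$ is affine, and the conditional characteristic function of the remainder is a fixed Gaussian one. If $\Pi=I$, then $\xi$ is a function of $Z$ that is independent of $Z$, so it is constant.

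*Minimizers.* Let $h\in\mathcal H_{\rm pair}$, take $A$ diagonal, and assume $C=C\Pi$. Since $\mathbb E[\xi\mid\Pi Z]=0$, we have $K=CAC^\top$ and $CC^\top+\operatorname{Cov}\xi=I$. The columns $C_i$ satisfy $|C_i|\le1$ and $\sum_i|C_i|^2\le d$. Hence

$$\sum_jK_{jj}^2\le\|K\|_F^2\le\sum_i\rho_i^2|C_i|^2\le\sum_{i\le d}\rho_i^2. \tag{6}$$

If $\rho_d>\rho_{d+1}$, equality forces $C=(U,0)$ with $U$ orthogonal, $\xi=0$, and $K$ diagonal. Distinct $\rho_i$ then make $U$ a signed permutation. Conversely, signed permutations attain equality. ∎

### A.2 UNIFORM APPROXIMATION (PROPOSITION 1)

Fix $\alpha\in(\kappa,1)$ and put $M=M_\alpha$. Then $M\propto e^{-Q}$, where

$$Q(v,v')=\tfrac12q(v)+\tfrac12q(v')+\tfrac\beta2|v-v'|^2,\qquad q(v)=\frac{|v|^2}{1+\alpha},\qquad\beta=\frac{\alpha}{1-\alpha^2}.$$

Thus $M(v,v')=m(v)m(v')e^{-\beta|v-v'|^2/2}$ with $m\propto e^{-q/2}$. In the same way, $(F,F')$ has density $m_F(f)m_F(f')e^{-\beta\zeta^2|f-f'|^2/2}$, where $m_F(f)\propto e^{-|f|^2/(2+2\rho)}$ and $\beta\zeta^2=\rho/(1-\rho^2)$.

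For a signed measure $\nu$ on $\mathbb R^{2d}$, put $\|\nu\|_Q=\int e^Q\,d|\nu|$.

**Lemma 1** (Smoothing). *For $s,s'>0$ there is $C$ such that $|\nu*\varphi_{s'}|\le C\|\nu\|_Q\,M*\varphi_s*\varphi_{s'}$ everywhere.*

*Proof.* Jensen's inequality gives $M*\varphi_s\ge ce^{-Q}$. For each $p$, the function $x\mapsto e^{-Q(x)}\varphi_{s'}(p-x)$ is Gaussian, with a covariance that does not depend on $p$. Its maximum is therefore a fixed multiple of its integral. So $\varphi_{s'}(p-x)\le Ce^{Q(x)}(M*\varphi_s*\varphi_{s'})(p)$. Integrate against $|\nu|$. ∎

We will fix $s$ with $s^2<\alpha/\kappa-1$ and construct outputs $(V,V')$ with law $P+\nu$, where

$$(1-2\varepsilon)\,M*\varphi_s\le P\le(1+\varepsilon)\,M*\varphi_s \tag{7}$$

and $\|\nu\|_Q$ can be made arbitrarily small while $s$ stays fixed. This suffices. Put $X=\sqrt{\kappa/\alpha}\,(V+s'N)$ with $s^2+s'^2=\alpha/\kappa-1$. Lemma 1 then gives the proposition with $3\varepsilon$ in place of $\varepsilon$. The resulting density is symmetric because the input pair is exchangeable.

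The tail is divided into dyadic dilates of finitely many cells, called *types*. Each type has two centers $u,c\in\mathbb R^d$, two exponents $\ell,a$, and a tolerance $\omega$. At scale $R$, the slow factor selects the type with probability about $e^{-\ell R^2}$. Each frame then outputs a point near $Rc$, except that with probability about $e^{-aR^2}$ it outputs a point near $Ru$.

#### A.2.1 Diagonal types

For $1\le|u|\le2$, set

$$c=\alpha u,\qquad\ell=\tfrac{1+\alpha}2q(u),\qquad a=\tfrac{1-\alpha}4q(u),\qquad\omega=\omega_1:=\tfrac{1-\alpha}{80}.$$

A direct computation gives $Q(u,c)=\ell$. Consequently

$$\ell+2a=q(u),\qquad\min\{a,\ \ell-q(c),\ \ell+a-Q(u,c)\}\ge10\omega. \tag{8}$$

Choose $\delta_1\in(0,\frac12)$ so that, for all such $u$ and all $|v-u|\le\delta_1$,

$$|q(v)-q(u)|+|v-u|^2/\zeta^2\le\omega_1,\qquad Q(v,c)\le Q(u,c)+\omega_1. \tag{9}$$

Cover the annulus $\{1\le|u|\le2\}$ by finitely many open balls of radius $\delta_1$, centered at points $u_i$ of the annulus. These are the diagonal types. Put $\phi_i(v)=(\delta_1-|v-u_i|)_+$. For $R\in2^{\mathbb Z}$ and $v\ne0$, define

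$$\chi_{i,R}(v)=\phi_i(v/R)\Big(\sum_{j,R'}\phi_j(v/R')^2\Big)^{-1/2}.$$

The function $\Psi_0(v,v')=\sum_{i,R}\chi_{i,R}(v)\chi_{i,R}(v')$ is continuous for $v,v'\neq0$, invariant under doubling, and equal to one on the diagonal. Hence there is $\theta>0$ with $\Psi_0\ge1-\varepsilon$ whenever $|v-v'|<\theta\max(|v|,|v'|)$.

Let $R_0$ be a large power of two, to be chosen later. Define

$$\chi_*=\Big(1-\sum_{i,\,R\ge2R_0}\chi_{i,R}^2\Big)^{1/2},\qquad\Psi=\chi_*\otimes\chi_*+\sum_{i,\,R\ge2R_0}\chi_{i,R}\otimes\chi_{i,R}.$$

Then $\chi_*=1$ on $\{|v|\le R_0\}$ and $\chi_*=0$ on $\{|v|\ge3R_0\}$. By Cauchy–Schwarz, $\Psi_0\le\Psi\le1$. Put

$$D=(1-\Psi)\,M\,\mathbf 1\{|v-v'|\ge\theta\max(|v|,|v'|)\}.$$

This function is symmetric, vanishes when $|v|,|v'|\le R_0$, and satisfies

$$(1-\varepsilon)M\le\Psi M+D\le M. \tag{10}$$

#### A.2.2 Off-diagonal types

Consider the compact set

$$\mathsf K=\{(u,c):\ 1\le|u|\le2,\ |c|\le|u|,\ |u-c|\ge\theta|u|\}.$$

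For $(u,c)\in\mathsf K$, set

$$\ell=q(c)+\tfrac\beta4|u-c|^2,\qquad a=\tfrac12\big(q(u)-q(c)\big)+\tfrac\beta4|u-c|^2,\qquad\omega=\omega_2:=\tfrac{\beta\theta^2}{40}.$$

Then

$$\ell+a=Q(u,c),\qquad\min\{a,\ \ell-q(c),\ \ell+2a-q(u)\}\ge10\omega. \tag{11}$$

Choose the following constants, in order.

1. Choose $\tau>0$ with $\tau Q(v,v')\le\min(\omega_1,\omega_2)$ for $|v|,|v'|\le3$. Let $C_\tau$ satisfy $Q(x+e)\le(1+\tau)Q(x)+C_\tau|e|^2$ for all $x,e\in\mathbb R^{2d}$.
2. Choose $s>0$ with $s^2<\alpha/\kappa-1$, and put $\eta=s/\sqrt{1-\rho^2}$. Take $s$ so small that
$$\Xi=\exp\!\big(2C_\tau[\,s^2|N|^2+s^2|N'|^2+\eta^2|F|^2+\eta^2|F'|^2\,]\big)$$
has finite mean.
3. Choose $\delta_2\in(0,1)$ so that, whenever $(u,c)\in\mathsf K$ and $|v-u|,|\tilde v-u|,|v'-c|\le\delta_2$,
$$Q(v,v')-\frac{|v'-c|^2}{2\eta^2\rho^2}\ge Q(u,c)-\omega_2,\qquad Q(v,\tilde v)\le q(u)+\omega_2. \tag{12}$$

Partition $\mathsf K$ into finitely many Borel sets $\mathsf K_i$ of diameter at most $\delta_2$, and pick $(u_i,c_i)\in\mathsf K_i$. These are the off-diagonal types. Up to null sets, the dilates $R\mathsf K_i$ with dyadic $R\ge R_0$ and their mirror images under $v\leftrightarrow v'$ are disjoint and cover $\{D>0\}$.

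A *mode* is a type together with a dyadic scale $R$. We require $R\ge2R_0$ for diagonal types and $R\ge R_0$ for off-diagonal types. The types themselves do not depend on $R_0$.

#### A.2.3 Placing the modes on the slow factor

For each type choose $t>0$ with $|t^2/2-\ell|<\omega$, in such a way that the numbers $\log_2t$ are distinct modulo one. Choose $\delta_3>0$ so small that:

- all dyadic dilates of the intervals $[t-3\delta_3,t+3\delta_3]$ are disjoint subsets of $(0,\infty)$;
- $|x^2/2-\ell|\le\omega$ for every $x$ in the interval of each type.

The *core*, *plateau* and *window* of a mode are the intervals $R[t-j\delta_3,t+j\delta_3]$ for $j=1,2,3$, respectively. All windows lie in $[T_0,\infty)$, where $T_0=R_0\min(t-3\delta_3)$.

Define $\Gamma:\mathbb R\to\mathbb R^d$ to equal $Rc$ on the plateau of each mode, to vanish outside the windows, and to be linear in between. Its Lipschitz constant is at most $2/\delta_3$. By (8) and (11), on a window we have $(1+\tau)q(\Gamma(x))\le(\ell-9\omega)R^2$, while $x^2/2\ge(\ell-\omega)R^2$. So there is $\vartheta<1$, independent of $R_0$, with

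$$(1+\tau)\,q(\Gamma(x))\le\vartheta x^2/2\qquad\text{for all }x. \tag{13}$$

For a diagonal mode, let $\pi=\mathbb P(S,S'\in\text{core})$. For an off-diagonal mode, let $\pi=\mathbb P(S\in\text{core},\ S'\in\text{plateau})$.

From now on assume $(1-\rho_0)(t+\delta_3)\le\delta_3/4$ for every type. Then both $S$ and $S'$ lie in the core whenever $S\in R[t,t+\delta_3/2]$ and $|S'-\rho_0S|\le R\delta_3/4$. These two events are independent. Hence, for $R_0$ large, uniformly in $\rho_0$,

$$e^{-(\ell+\omega)R^2}\le\pi\le\mathbb P(S\in\text{core})\le e^{-(\ell-\omega)R^2}. \tag{14}$$

#### A.2.4 The kernel

Given $(S,F)$, a frame does one of three things.

**Bulk.** The density $M$ is the mixture of $\mathcal N(w,(1-\alpha)I)^{\otimes2}$ over $w\sim\mathcal N(0,\alpha I)$. Therefore

$$(\chi_*\otimes\chi_*)M=\pi_*\int p_w\otimes p_w\,\Lambda(dw),$$

where the $p_w$ are probability densities on $\{|v|\le3R_0\}$, $\Lambda$ is a probability measure, and $\pi_*$ is the total mass. Fix a Borel map $w(\cdot)$ that sends the law of $S$ given $S\le T_0$ to $\Lambda$. If $S\le T_0$, the frame draws $v\sim p_{w(S)}$ and outputs $V=v+sN$.

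**Fire.** If $S$ lies in the core of a mode, the frame may *fire*. It then selects a point $v$ and outputs $V=v+sN$.

- In a diagonal mode, put $v=Ru+\zeta F$ and fire with probability
$$\zeta^d\,\pi^{-1/2}\,\chi_{i,R}(v)\,m(v)/m_F(F).$$
- In an off-diagonal mode, put $v'=Rc+\eta\rho F$. Fire and select $v$ according to the sub-probability density
$$v\longmapsto\frac{(D\mathbf 1_{R\mathsf K_i})(v,v')}{\pi\,\varphi_{\eta\rho}(v'-Rc)}.$$

By (8), (9) and (14), the first firing probability is at most $Ce^{-(a-\omega)R^2}$. By (11), (12) and (14), the second is at most $CR^de^{-(a-2\omega)R^2}$. So for $R_0$ large both rules are well defined, and

$$\mathbb P(\text{fire}\mid S,F)\le e^{-(a-3\omega)R^2}. \tag{15}$$

**Rest.** If $S>T_0$ and the frame does not fire, it outputs $V=\Gamma(S)+\eta F$.

#### A.2.5 Main terms

We let $\rho_0\to1$ first and $R_0\to\infty$ afterwards.

*Both frames fire in the same diagonal mode.* A change of variables shows that the two selected points have sub-density exactly $(\chi_{i,R}\otimes\chi_{i,R})M$. The event contributes this function convolved with $\varphi_s$.

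*The first frame fires in an off-diagonal mode, and the second rests on its plateau.* The first frame's variable $v'$ has density $\varphi_{\eta\rho}(\cdot-Rc)$. If we ignore the possibility that the second frame fires, $(v,v')$ thus has sub-density exactly $D\mathbf 1_{R\mathsf K_i}$. The second output is

$$V'=Rc+\eta F'=v'+\eta(F'-\rho F),$$

and the last term is $\mathcal N(0,s^2I)$, independent of the first frame. By (15), the event contributes between $1-e^{-7\omega_2R_0^2}$ and $1$ times $(D\mathbf 1_{R\mathsf K_i})*\varphi_s$. Exchanging the frames gives the mirror image.

*Both frames are in the bulk.* Put $\mathbf p(x)=p_{w(x)}\mathbf 1\{x\le T_0\}$. This is a bounded measurable map into $L^1(\mathbb R^d)$. Approximating it by continuous maps shows that $\mathbb E\|\mathbf p(S)-\mathbf p(S')\|_1\to0$ as $\rho_0\to1$. The sub-density $\mathbb E[\mathbf p(S)\otimes\mathbf p(S')]$ therefore converges in $L^1$ to

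$$\pi_*^{-1}\,\mathbb P(S\le T_0)\,(\chi_*\otimes\chi_*)M.$$

The difference is supported in a fixed ball, so its convolution with $\varphi_s$ tends to zero in $\|\cdot\|_Q$. We place that difference in $\nu$. The prefactor tends to one as $R_0\to\infty$.

Let $P$ be the sum of these main terms. By (10), it satisfies (7) for $R_0$ large.

#### A.2.6 Error terms

The remaining events go into $\nu$, and we bound $\mathbb E[e^{Q(V,V')};\text{event}]$ for each. Every output is an *anchor*, $v$ or $\Gamma(S)$, plus a noise term, $sN$ or $\eta F$. Thus

$$e^{Q(V,V')}\le\Xi\,e^{(1+\tau)Q(\text{anchors})},$$

and $\Xi$ is independent of $(S,S')$. Put $\Delta=S'-S\sim\mathcal N(0,2-2\rho_0)$. Up to exchanging the frames, there are four cases.

1. *One frame fires and the other is on the same plateau, but the event is not a main term.* In a diagonal mode the second frame then rests. By (8), (9), (14) and (15), the contribution is at most $\mathbb E\Xi$ times
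$$\exp\big(R^2[-(\ell-\omega)-(a-3\omega)+Q(u,c)+2\omega]\big)\le e^{-4\omega R^2}.$$
In an off-diagonal mode both frames fire. By (11), (12), (14) and (15), the corresponding factor is
$$\exp\big(R^2[-(\ell-\omega)-2(a-3\omega)+q(u)+2\omega]\big)\le e^{-\omega R^2}.$$
The sum over all modes tends to zero as $R_0\to\infty$.

2. *One frame fires and the other is outside that plateau.* Then $|\Delta|\ge\delta_3R\ge\delta_3R_0$. Both anchors have norm at most $C(R+|\Delta|)\le C'|\Delta|$. The total contribution is at most $C\,\mathbb E[e^{C\Delta^2};|\Delta|\ge\delta_3R_0]$, which tends to zero as $\rho_0\to1$.

3. *Both frames rest.* By (13) and the Lipschitz bound on $\Gamma$, we have $e^{Q(V,V')}\le\Xi\,e^{\vartheta S^2/2+C\Delta^2}$. Fix $p>1$ with $p\vartheta<1$. By Hölder's inequality, the limit superior of the contribution as $\rho_0\to1$ is at most $C\,\mathbb E[e^{p\vartheta S^2/2};S>T_0]^{1/p}$. This tends to zero as $R_0\to\infty$.

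4. *One frame is in the bulk and the other rests.* The anchors have norms at most $3R_0$ and $2|\Delta|/\delta_3$. The contribution is at most $Ce^{CR_0^2}\,\mathbb E[e^{C\Delta^2};S\le T_0<S']$, which tends to zero as $\rho_0\to1$.

So $\|\nu\|_Q$ is as small as we wish if $R_0$ is large and $\rho_0$ is then close to one. ∎

### A.3 EXACT CORRECTION (PROPOSITION 2)

In this subsection, $|k|$ denotes the $\ell^1$ norm of a lattice vector $k$.

#### A.3.1 Bounded orthogonal channels

**Lemma 2.** *There are $C_0=C_0(\rho)$ and real functions $e_j$, $j\in\mathbb N_0^d$, with*

$$e_0=1,\qquad\mathbb E[e_j(G)e_k(G')]=\delta_{jk},\qquad\|e_j\|_\infty\le e^{C_0|j|}.$$

*Proof.* By taking tensor products we may assume $d=1$. Let $T$ be the transition operator of $(G,G')$. Let $f$ be a polynomial of degree at most $k$, where $k\ge1$, with $\|f\|_2=1$. Put $\tilde f=f\,\mathbf 1\{|x|\le L\sqrt k\}$.

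Mehler's formula gives $\|T^{1/2}f\|_2\ge\rho^{k/2}$, and Gaussian hypercontractivity gives $\|f\|_4\le3^{k/2}$ (Janson, 1997). For $L=L(\rho)$ large,

$$\|f-\tilde f\|_2\le3^{k/2}\big(2e^{-L^2k/2}\big)^{1/4}\le\tfrac12\rho^{k/2}.$$

Hence $\|T^{1/2}\tilde f\|_2\ge\frac12\rho^{k/2}$. The normalized Hermite polynomials satisfy $\sum_j2^{-j}\mathrm{He}_j(x)^2=\frac2{\sqrt3}e^{x^2/3}$. By Cauchy–Schwarz, $\|\tilde f\|_\infty^2\le2^{k+1}e^{L^2k/3}$.

Given $e_0,\dots,e_{k-1}$, choose $f$ to satisfy the $k$ linear conditions $\langle\tilde f,Te_j\rangle=0$ for $j<k$. Set $e_k=\tilde f/\|T^{1/2}\tilde f\|_2$. ∎

Fix $\Omega=20C_0+2$.

#### A.3.2 The linear equation

Put $\lambda=\sqrt{r/\kappa}$ and $\sigma^2=1-\lambda^2$. In the *reference model*, $(X,X')$ is a $\kappa$-pair, $Y=\lambda X+\sigma N$ and $Y'=\lambda X'+\sigma N'$. So $(Y,Y')$ is an $r$-pair. For bounded $H(y,x,y',x')$ and $p=(y,y')$, define

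$$\mathsf CH(p)=\mathbb E\big[H(Y,X,Y',X')\mid(Y,Y')=p\big]$$

in this model. Given $p$, the pair $(X,X')$ is Gaussian with a fixed nondegenerate covariance. Its mean is $(c_1y+c_2y',\,c_2y+c_1y')$, where $c_2=\lambda(\kappa-r)/(1-r^2)\ne0$.

For a bounded complex function $a(y,x)$, put $\mathsf Ma(x)=\mathbb E\,a(\lambda x+\sigma N,x)$ and $a^\circ=a-\mathsf Ma$. Call $a$ *centered* if $\mathsf Ma=0$. A prime on a function means evaluation at $(y',x')$. For $l\in\mathbb Z^d$, let $b_l=(e^{il\cdot y})^\circ$. A *correction* is an expression

$$H=a+b'+\sum_{l\in\mathbb Z^d}a_l\,b_l'$$

with $a,b,a_l$ centered. Its size is $[H]=\|a\|_\infty+\|b\|_\infty+\sum_le^{\Omega|l|}\|a_l\|_\infty$.

**Lemma 3.** *If $\varepsilon$ is small enough, there is a correction $H$ with $[H]\le C\varepsilon$ and*

$$\mathsf C\big[(1+E_0)(1+H)\big]=1. \tag{16}$$

*Here $E_0=E_0(x,x')$, and the constants depend only on $d,r,\kappa,\Omega$.*

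*Proof.* Let $\mathcal B_D$ be the space of bounded functions whose Fourier transform is supported in the cube of radius $D$. We call its members *band-limited*. By the Paley–Wiener–Bernstein theorem, they are exactly the bounded functions with an entire extension satisfying $|E(p+iv)|\le e^{D\|v\|_1}\|E\|_\infty$.

Linear substitutions and Gaussian averages preserve band-limitedness. Gaussian convolution has a bounded inverse on $\mathcal B_D$, since the reciprocal of its multiplier agrees near the cube with a smooth compactly supported function.

For functions on $\mathbb R^{2d}$, define

$$\|E\|_\Omega=\inf\Big\{\sum_{k\in\mathbb Z^{2d}}e^{\Omega|k|}\|E_k\|_\infty\ :\ E(p)=\sum_ke^{ik\cdot p}E_k(p),\ E_k\in\mathcal B_1\Big\}.$$

This norm dominates $\|\cdot\|_\infty$ and is countably subadditive. Also $\|e^{ik\cdot p}E\|_\Omega\le e^{\Omega|k|}\|E\|_\Omega$. We need four facts.

**(i) Smoothing.** *If $J(p,x,x')$ is bounded and lies in $\mathcal B_D$ as a function of $p$, then $\|\mathsf CJ\|_\Omega\le C_D\|J\|_\infty$.*

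Integrating against the conditional Gaussian density shows that $\mathsf CJ$ is entire, and bounded by $C_D\|J\|_\infty$ on the strip $\|\operatorname{Im}p\|_\infty\le\Omega+1$. Take $\psi\in C_c^\infty((-1,1)^{2d})$ whose integer translates sum to one. Then

$$\mathsf CJ(p)=\sum_k\int\mathsf CJ(p-z)\,e^{ik\cdot z}\,\check\psi(z)\,dz,$$

and the $k$th term lies in $e^{ik\cdot p}\mathcal B_1$. Shifting the contour by $i(\Omega+1)\operatorname{sign}k$ bounds that term by $C_De^{-(\Omega+1)|k|}\|J\|_\infty$.

**(ii) Lifting.** *For $E\in\mathcal B_D$ there is $\tilde E(y,x)\in\mathcal B_{C_D}$ with $\mathsf C\tilde E=E$ and $\|\tilde E\|_\infty\le C_D\|E\|_\infty$. The same holds with $(y',x')$ in place of $(y,x)$.*

Indeed, $\mathsf C\tilde E$ is a Gaussian convolution of $\tilde E$ in $x$, evaluated at $(y,c_1y+c_2y')$. Both operations can be inverted.

**(iii) High frequencies are almost centered.** *If $\tilde E\in\mathcal B_D$, then $\|\mathsf M(e^{il\cdot y}\tilde E)\|_\infty\le C_De^{-|l|}\|\tilde E\|_\infty$.*

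To see this, shift the $y$ contour in the definition of $\mathsf M$ by $i\operatorname{sign}l$.

**(iv) Low frequencies can be centered exactly.** *For $E\in\mathcal B_D$ there are centered $a,b\in\mathcal B_{C_D}$, of sup norm at most $C_D\|E\|_\infty$, such that $\mathsf C(a+b')-E$ is constant.*

Take $\tilde E$ from (ii). Since $\mathsf M[\phi(x-\lambda y)]=\mathbb E\,\phi(\sigma^2x-\lambda\sigma N)$, deconvolution gives a band-limited $\phi$ for which $a=\tilde E-\phi(x-\lambda y)$ is centered. Given $p$, the variables $X-\lambda Y$ and $Y'-\lambda X'$ are Gaussian, with fixed covariances and with means

$$c_2\,(y'-ry)\qquad\text{and}\qquad\frac{\sigma^2}{1-r^2}\,(y'-ry).$$

These are nonzero multiples of the same vector. A second deconvolution therefore gives a band-limited $\phi_1$ with $\mathsf C[\phi_1(y'-\lambda x')]=\mathsf C[\phi(x-\lambda y)]$. Put $b=\phi_1(y-\lambda x)-\mathbb E\phi_1(\sigma N)$.

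**An approximate inverse.** Let $k=(j,l)\in\mathbb Z^d\times\mathbb Z^d$, and let $E\in\mathcal B_1$ with $\|E\|_\infty\le1$. We claim that there are a correction $H$ and a constant $c$ with

$$[H]\le C_*e^{\Omega|k|},\qquad\big\|\mathsf C[(1+E_0)H]-e^{ik\cdot p}E-c\big\|_\Omega\le\tfrac14e^{\Omega|k|}. \tag{17}$$

We first prove this for $E_0=0$, with $\frac18$ in place of $\frac14$. There are three cases, defined by thresholds $D_1\le D_2$.

- *Both $|j|,|l|>D_1$.* Take $H=(e^{ij\cdot y}\tilde E)^\circ\,b_l'$. The product of the uncentered factors has image exactly $e^{ik\cdot p}E$. By (i) and (iii), the images of the other three terms have total norm at most $Ce^{-D_1}e^{\Omega|k|}$. Fix $D_1$ so that $Ce^{-D_1}\le\frac18$.
- *$|l|\le D_1$ and $|j|>D_2$, or the reverse.* In the first case, let $\tilde E$ lift $e^{il\cdot y'}E\in\mathcal B_{D_1+1}$, and take $H=(e^{ij\cdot y}\tilde E)^\circ$. By (i) and (iii), the error has norm at most $C_{D_1}e^{-D_2}$. Fix $D_2$ so that this is at most $\frac18$. The reverse case is symmetric.
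- *All remaining $k$.* Here $|j|,|l|\le D_2$. Apply (iv) to $e^{ik\cdot p}E\in\mathcal B_{D_2+1}$.

In every case $H$ is a sum of at most four terms $e^{ik'\cdot p}J$, where $|k'|\le|k|$ and $J$ is as in (i), with uniformly bounded band and sup norm. Multiplication by $E_0(x,x')$ preserves this form. Hence $\|\mathsf C[E_0H]\|_\Omega\le C\varepsilon e^{\Omega|k|}$, and (17) follows for small $\varepsilon$.

**Iteration.** Given $E$ with $\|E\|_\Omega<\infty$, choose a representation whose weighted sum is at most $2\|E\|_\Omega$, and apply (17) to each term. This gives a correction with $[H]\le2C_*\|E\|_\Omega$ and

$$\mathsf C[(1+E_0)H]=E-E^{\rm new}+\text{const},\qquad\|E^{\rm new}\|_\Omega\le\tfrac12\|E\|_\Omega .$$

Start from $E=-\mathsf CE_0$, which has norm at most $C\varepsilon$ by (i). Repeat with $E^{\rm new}$ and sum the corrections. The sum converges uniformly to a correction $H$ with $[H]\le C\varepsilon$, and $\mathsf C[(1+E_0)(1+H)]$ is constant.

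In the reference model, $\mathbb E[H\mid X,X']=0$ by centering, and $\mathbb E[1+E_0]=1$. So the constant is one. ∎

#### A.3.3 Realizing the correction with one kernel

The function $E_0$ is real and symmetric. So (16) still holds if we replace $H$ by its real part, averaged over the exchange of frames. Call the result $H_s$.

For real functions $f,g$ and $\mu>0$,

$$\tfrac12(fg'+gf')=w_+w_+'-w_-w_-',\qquad w_\pm=\tfrac12(f/\mu\pm\mu g).$$

For each nonzero $a_l$, apply this identity to the real parts of $(a_l,b_l)$ and to their imaginary parts, with $\mu=\|a_l\|_\infty^{1/2}$. Put $u=\frac12\operatorname{Re}(a+b)$, and use $1+u+u'=(1+u)(1+u')-uu'$. We obtain

$$1+H_s=(1+u)(1+u')+\sum_{\iota}\varsigma_\iota\,u_\iota u_\iota',\qquad\varsigma_\iota=\pm1. \tag{18}$$

Here $\iota=(l,i)$ ranges over $\mathbb Z^d\times\{1,\dots,5\}$, and the term $-uu'$ has index $(0,5)$. All the functions are real and centered, and

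$$\|u\|_\infty\le C\varepsilon,\qquad\|u_{(l,i)}\|_\infty\le C\sqrt\varepsilon\,e^{-\Omega|l|/2}.$$

There is an injection $j$ from these indices into $\mathbb N_0^d\setminus\{0\}$ with $|j(l,i)|\le10|l|+5$. To obtain it, fold each coordinate of $l$ into $\mathbb N_0$, at most doubling its size, and then replace the first coordinate $t$ by $5t+i$.

Scale $e_-$ so that the expectation in (5) equals $-1$. Define

$$\theta_\iota=\begin{cases}e_{j(\iota)}(G)&\text{if }\varsigma_\iota=1,\\ e_{j(\iota)}(G)\,e_-(O)&\text{if }\varsigma_\iota=-1,\end{cases}$$

and define $\theta_\iota'$ in the same way from $(G',O')$. By Lemma 2 and independence,

$$\mathbb E\theta_\iota=\mathbb E\theta'_\iota=0,\qquad\mathbb E[\theta_\iota\theta_{\iota_1}']=\varsigma_\iota\delta_{\iota\iota_1},\qquad\|\theta_{(l,i)}\|_\infty\le Ce^{10C_0|l|}.$$

Given $(X,G,O)$, let the kernel draw its output from the density

$$y\longmapsto\varphi_\sigma(y-\lambda X)\Big[1+u(y,X)+\sum_\iota\theta_\iota\,u_\iota(y,X)\Big]. \tag{19}$$

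Since $\Omega/2=10C_0+1$, the series converges uniformly and the bracket is $1+O(\sqrt\varepsilon)$. It is therefore positive for small $\varepsilon$. By centering, (19) integrates to one.

Multiply the brackets of the two frames and average over $(G,O,G',O')$. The result is exactly (18). By (16), the output pair has density

$$M_r\cdot\mathsf C\big[(1+E_0)(1+H_s)\big]=M_r.\qquad∎$$

### A.4 COUNTERFEITS (THEOREMS 2 AND 3, COROLLARY 1)

**Assembly.** Suppose we have the following mutually independent ingredients:

- a scalar $\rho_0$-pair;
- $2d$ scalar Gaussian pairs with fixed correlations in $(0,1)$;
- a fixed pair satisfying (5);
- per-frame noise.

Lower the $2d$ correlations to a common value $\rho$, and split these pairs into $F$ and $G$. Fix $\kappa\in(r,1)$ and take $\varepsilon$ from Proposition 2. For this $\varepsilon$, Proposition 1 supplies a slow correlation $\bar\rho$. If $\rho_0\ge\bar\rho$, lower it to $\bar\rho$ and apply the two kernels in turn. The output is exactly an $r$-pair. It remains to find the ingredients.

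*Proof of Theorem 2.* Let $(W,W')$ be the environment coordinates, so that $\mathbb E[W'W^\top]=B$.

We first obtain (5). If $B$ is symmetric, it has a vector $x$ with $x^\top Bx<0$. Then $x\cdot W$ has negative autocorrelation, and we put $U_0=\operatorname{span}(x)$.

If $B$ is not symmetric, choose real $x,y$ with $x^\top By\ne y^\top Bx$. Put $\xi=x+iy$ and $U_0=\operatorname{span}(x,y)$. For $\phi(w)=e^{t\xi\cdot w}$ with $t$ real,

$$\mathbb E\big[\phi(W)\overline{\phi(W')}\big]=\exp\!\big(t^2\operatorname{Re}(\xi\cdot\xi)+t^2\,\bar\xi^\top B\xi\big).$$

Since $\bar\xi^\top B\xi$ is not real, some $t$ makes this number negative. Then the real or the imaginary part of $\phi$ is a function $e$ with $\mathbb E[e(W)e(W')]<0$.

In both cases truncation gives a bounded $e_-$. So the projection $O$ of $W$ onto $U_0$ satisfies (5).

Next, take a subspace of dimension $6d+4$ on which $x^\top Bx$ is positive definite. Choose unit vectors $x_1,\dots,x_{2d}$ in it, one at a time. Require each to be orthogonal to $U+BU+B^\top U$, where $U$ is spanned by $U_0$ and the earlier vectors. This imposes at most $3(2d+1)=6d+3$ linear conditions, so the choice is possible.

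The pair $(x_i\cdot W,\,x_i\cdot W')$ has correlation $x_i^\top Bx_i\in(0,1)$. These pairs and $(O,O')$ are jointly Gaussian and mutually uncorrelated, hence independent. The first and last coordinates of (1) supply the slow pair and the noise. ∎

*Proof of Theorem 3.* (a) Pass to canonical coordinates. Use coordinate $0$ as the slow pair, and coordinates $1,\dots,2d$ as $F$ and $G$. The pair $(Z_{2d+1},-Z'_{2d+1})$ satisfies (5). The variables $Z_{2d+2}$ and $Z'_{2d+3}$ are independent, and serve as the noise of the two encoders. Assemble an $r$-pair with $r=\max_jr_j$, and lower its correlations to the $r_j$.

(b) Composition with $f$ or $g$ is an isometry of $L^2$ spaces. The transition operator of the output pair is therefore $T$ multiplied on each side by a contraction, and its ordered singular values are at most those of $T$. By Mehler's formula, the number of its singular values exceeding $e^{-t}$ grows like $t^d$. For $T$ this number is $O(t^n)$. Hence $d\le n$. ∎

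*Proof of Corollary 1.* In case (a), inequality (6) holds also with tied eigenvalues. It is attained by projecting onto $d$ leading eigenvectors of $A$. At most one eigenvalue of $A$ exceeds $\|B\|$, which gives the lower bound.

In case (b), Theorem 2 gives $L^*(\rho_0)\le d(1-r^2)$ for every $r\in(0,1)$, once $\rho_0$ is large enough.

For (4), the projection $\mathsf E=\mathbb E[\,\cdot\mid Z_0]$ commutes with $T$, and $T$ has norm at most $\|B\|$ on its kernel. By Bessel's inequality,

$$\|K\|_F^2\le\sum_j\|Th_j\|_2^2\le d-(1-\|B\|^2)\sum_j\|h_j-\mathsf Eh_j\|_2^2 .$$

This is the second inequality in (4). The first is again Bessel's inequality, because the $Z_i$ with $i\ne0$ are orthonormal and lie in the kernel of $\mathsf E$. ∎

### A.5 THE LOG-DETERMINANT LOSS (PROPOSITION 3)

Let $w_A$ be the density of $(Z,Z')$ relative to the product of its marginals. Since $\|K\|\le\|A\|<1$, the analogous Gaussian density $w_{K^\top}$ is defined. Both encoders have standard Gaussian outputs. So $\tilde w(z,z')=w_{K^\top}(f(z),g(z'))$ is also a probability density relative to that product.

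The function $\log w_{K^\top}$ is quadratic, so its expectation depends only on the second moments of $(Y,Y')$. Consequently

$$0\le2\,\mathrm{KL}(w_A\,\|\,\tilde w)=\log\det(I-K^\top K)-\log\det(I-AA^\top).$$

The identity maps attain equality.

If equality holds, then $\log w_A=\log\tilde w$ almost everywhere. Center both sides in $z$ and in $z'$ under the product measure. Only the cross terms survive:

$$z'^\top(I-AA^\top)^{-1}Az=g(z')^\top(I-K^\top K)^{-1}K^\top f(z).$$

Multiplying by $z'$ and integrating over $z'$ shows that $Az$ is a linear function of $f(z)$. If $A$ is invertible and $d=n$, then $Z=UY$ for a square matrix $U$. Comparing covariances gives $UU^\top=I$, so $f$ is orthogonal. ∎
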